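# A simpler region enumeration for the Single Source Weber Problem with Limited Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Single Source Weber Problem with Limited Distances (SSWPLD) reduces to one ordinary Weber problem for each bounded region cut out of the plane by $n$ circles. Righini proved that, in exact real arithmetic, these regions can be enumerated once each in $O(n^2\log n)$ time, even when circles are tangent, nested or concurrent. This paper gives a short, self-contained proof of that theorem in the same generality. The circles are cut into arcs, and each arc endpoint links one arc on its left to one on its right, with a dummy arc used where there is none. The connected components of the resulting graph correspond exactly to the regions. The proof needs no cyclic orders, tie-break rules, analysis of nesting or Euler formula. Since different regions can lie inside the same circles, it is also shown that repeated subsets of circles can be avoided within the same time bound.

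*Keywords: Weber problem, arrangement of circles, connected components.*

## 1 The problem

An instance of the SSWPLD consists of circles $C_i$, $i\in\mathcal N=\{1,\dots,n\}$, with centers $O_i$, radii $r_i$ and weights $w_i\ge 0$. The goal is to minimize

$$f(X)=\sum_{i\in\mathcal N} w_i\min\{d(O_i,X),r_i\}$$

over $X\in\Re^2$, where $d$ is the Euclidean distance. We assume that the circles are distinct and have positive radii. This is achieved in $O(n\log n)$ time, without changing $f$, by discarding circles of radius zero and merging equal circles, whose weights are added.

Let $\Gamma$ be the union of the circles, viewed as curves. A *region* is a connected component of $\Re^2\setminus\Gamma$. Exactly one region is unbounded. The *covering set* of a region is the set of indices $i$ such that the region lies inside $C_i$.

Drezner et al. [5] reduced the problem to the enumeration of regions. For $Q\subseteq\mathcal N$ let

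$$f_Q(X)=\sum_{i\in Q}w_i\,d(O_i,X)+\sum_{i\notin Q}w_ir_i .$$

Then $f\le f_Q$ everywhere, with equality on the closure of any region whose covering set is $Q$. These closures cover the plane, so $\min f$ is the least of the values $\min f_Q$ over all covering sets. The unbounded region can be skipped, because the constant $f_\emptyset$ is the maximum of $f$. Minimizing $f_Q$ is an ordinary Weber problem. We write $\mathsf{Evaluate}(Q)$ for a call to its solver, which reads $Q$ from a binary array.

The enumerations of Drezner et al. [5] and Aloise et al. [1] take $O(n^3)$ time. Venkateshan [12] showed that they can miss regions when three circles have a common point, and repaired them at a cost of $O(n^4)$. Righini [11, Section 3] then established the following result. As in that paper, arithmetic operations, square roots and comparisons of real numbers are exact and take constant time.

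**Theorem 1** *Given $n$ distinct circles of positive radius in arbitrary position, a deterministic algorithm calls $\mathsf{Evaluate}(Q)$ exactly once for each bounded region, with $Q$ equal to its covering set. Apart from these calls it takes $O(n^2\log n)$ time.*

Righini's proof sorts the arcs around each intersection point by tangent direction, with special rules for ties, and determines which circles enclose each component of $\Gamma$. It then analyzes a depth-first search by a four-case induction and excludes duplicates by Euler's formula. Another route is to build the whole planar subdivision with a general arrangement algorithm and then traverse its faces; see Edelsbrunner et al. [6] and, for degenerate circles on a sphere, Cazals and Loriot [3]. There the difficulty lies in constructing the subdivision.

The task is much easier if duplicates are allowed. Liu and Jiang [9] walk along each curve and update $Q$ at every crossing, in $O(n^2\log n)$ time overall. Petručeņa [10] describes such a walk on semicircles, with degeneracies, for finding a point of maximum depth. These walks meet a region once for every arc on its boundary.

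Section 2 proves Theorem 1 by adding to this known walk a simple way of selecting one arc per region. The selection is a one-sided form of the classical vertical decomposition [2, Chapter 6], [8, Section 6.2.2]. It is also related to the graph on boundary cycles that assigns holes to faces in [2, Section 2.3]. The simplification comes from drawing vertical segments only upward. There is then one cell per arc and one adjacency per vertex, however many circles meet there, and neither cells nor boundary cycles need to be constructed. Section 3, which is not needed for Theorem 1, removes repeated covering sets as well.

## 2 A simpler algorithm

The algorithm has three steps. Step 1 cuts the circles into arcs. Step 2 marks, for each bounded region, one arc lying immediately below it. Step 3 walks along the circles and calls $\mathsf{Evaluate}$ at the marked arcs.

### 2.1 Step 1: Enumeration of arcs

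A *vertex* is a point common to two or more circles, or the leftmost or rightmost point of a circle. The vertices cut the circles into *arcs*, which do not include their endpoints. Each circle carries at most $2n$ vertices, so there are $O(n^2)$ vertices and arcs.

An arc $a$ is the graph of a continuous function $a(x)$ on an interval $s_a<x<t_a$. We extend this function to $s_a$ and $t_a$ by continuity. Distinct arcs are disjoint, so the intermediate value theorem gives the following.

**Observation 1** *If the open intervals of two arcs overlap, then one arc is higher than the other throughout the overlap. Evaluating both at the midpoint of the overlap decides which, in constant time.*

To compute the arcs, consider each upper or lower semicircle $\sigma$ of each circle $C_i$, without its two ends. List the pairs $(P,j)$ with $j\ne i$ and $P\in\sigma\cap C_j$, and sort them by the abscissa of $P$. This gives the arcs of $\sigma$ from left to right. For each arc $a$ but the first, it also gives the set $J(a)$ of indices $j\neq i$ such that $C_j$ passes through the left endpoint of $a$. For the first arc we put $J(a)=\mathcal N\setminus\{i\}$. The sets $J(a)$ of one semicircle have total size at most $3(n-1)$.

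### 2.2 Step 2: Selection of one arc per region

Let $X=(x,y)$ be any point. An arc $a$ is

- a *left candidate* of $X$ if $s_a<x\le t_a$ and $a(x)\le y$;
- a *right candidate* of $X$ if $s_a\le x<t_a$ and $a(x)\le y$.

By Observation 1 the candidates of each kind are totally ordered by height. Let $L(X)$ be the highest left candidate and $R(X)$ the highest right candidate. When there is no candidate, the value is a dummy symbol $g$, the *ground*.

Define a multi-graph $G$ whose nodes are the arcs and $g$, and which has **one edge for each vertex $P$, joining $L(P)$ to $R(P)$**. Step 2 builds $G$ and marks one arc in each connected component that does not contain $g$.

To see why this works, follow the downward vertical ray from a point $X\notin\Gamma$. The *foot* of $X$ is the arc or vertex where the ray first meets $\Gamma$, or $g$ if the ray misses $\Gamma$. Let $U(\varphi)$ be the set of points with foot $\varphi$. For a component $K$ of $G$, let $U(K)$ be the union of the sets $U(a)$ over the nodes $a$ of $K$ and of the sets $U(P)$ over the vertices $P$ whose edges lie in $K$.

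**Theorem 2** *The map $K\mapsto U(K)$ is a bijection from the connected components of $G$ to the regions.*

*Proof.* Every point off $\Gamma$ has exactly one foot, so the sets $U(K)$ are disjoint and cover $\Re^2\setminus\Gamma$. It suffices to show that they are open, non-empty and connected.

*Openness.* Let $X=(x,y)\notin\Gamma$. Take an open disc $D$ centered at $X$ that misses $\Gamma$ and whose radius is smaller than every non-zero horizontal distance from $X$ to a vertex.

Let $X'=(x',y')\in D$ with $x'<x$. No vertex has abscissa in $[x',x)$. Hence the vertical line through $X'$ contains no vertex and meets exactly the arcs with $s_a<x\le t_a$. Since the segment $X'X$ misses $\Gamma$, such an arc passes below $X'$ if and only if it is a left candidate of $X$. Therefore all points in the left half of $D$ have foot $L(X)$. Symmetrically, all points in the right half have foot $R(X)$. The points on the vertical diameter have the same foot as $X$.

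(i) Suppose that the foot of $X$ is a node $a$. If $a=g$, then $X$ has no candidates. Otherwise $a$ is a candidate of both kinds, and every other candidate $b$ has $b(x)<a(x)$, because $(x,a(x))$ is the first point of $\Gamma$ below $X$ and lies in the closure of no other arc. In both cases $L(X)=R(X)=a$, so $D\subseteq U(a)$.

(ii) Suppose that the foot of $X$ is a vertex $P$. No point of $\Gamma$ lies between $X$ and $P$, so they have the same candidates. Hence the left half, the vertical diameter and the right half of $D$ lie in $U(L(P))$, $U(P)$ and $U(R(P))$, respectively.

By (i), $U(a)$ is open for every node $a$. By (i) and (ii), every $U(K)$ is open.

*Connectedness.* A vertical line meets $\Gamma$ in finitely many points. Thus each $U(P)$ is a non-empty vertical interval. Likewise, for a node $a$, the vertical line at abscissa $x$ meets $U(a)$ in a non-empty interval if $s_a<x<t_a$, and misses it otherwise. Here $s_g=-\infty$ and $t_g=+\infty$.

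A partition of $U(a)$ into two non-empty open sets could not split any of these vertical intervals. It would therefore project to a partition of $(s_a,t_a)$ into two non-empty open sets, which is impossible. So $U(a)$ is non-empty and connected.

By (ii), $U(P)$ lies in the closures of both $U(L(P))$ and $U(R(P))$, so the union of these three sets is connected. This holds for every edge of the connected graph $K$, so $U(K)$ is connected. $\square$

Since $U(g)$ is unbounded, the component of $g$ corresponds to the unbounded region. This gives the property required of the marks.

**Corollary 1** *Sending a marked arc $a$ to the region containing $U(a)$ is a bijection from the marked arcs to the bounded regions.*

### 2.3 Step 3: Region enumeration

The covering sets are produced by Algorithm 1.

**Algorithm 1** The walk along the semicircles.

```
1: for each i ∈ N and each semicircle σ of C_i do
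2:     Q[i] ← 1 if σ is the lower semicircle, else 0
3:     for each arc a of σ, from left to right, do
4:         M ← the point of a with abscissa (s_a + t_a)/2
5:         for j ∈ J(a) do
6:             Q[j] ← 1 if d(O_j, M) < r_j, else 0
7:         if a is marked then Evaluate(Q)
```

**Lemma 1** *When line 7 is reached for an arc $a$, the array $Q$ holds the covering set of the region containing $U(a)$.*

*Proof.* The points just above $M$ belong to $U(a)$. They are inside $C_i$ exactly when $\sigma$ is the lower semicircle, so $Q[i]$ is correct.

For $j\ne i$ the arc $a$ misses $C_j$, so these points are inside $C_j$ exactly when $a$ is. If $j\in J(a)$, line 6 has just tested this. Otherwise $a$ has a predecessor on $\sigma$, and $C_j$ misses both arcs and their common endpoint. The two arcs are then on the same side of $C_j$, and $Q[j]$ is correct by induction along $\sigma$. $\square$

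### 2.4 Computational complexity

**Step 1.** Sorting $2n$ lists of length $O(n)$ takes $O(n^2\log n)$ time.

**Step 2.** Sort the endpoints of all arcs lexicographically, in $O(n^2\log n)$ time. This gives each vertex $P$ together with the arcs that end there.

If $P$ is the right endpoint of some arcs, then $L(P)$ is the highest of them, because every other left candidate passes strictly below $P$. Each arc has one right endpoint, so by Observation 1 all these maxima cost $O(n^2)$.

Otherwise $P$ is the leftmost point of a circle, and there are at most $n$ such vertices. Each of the $2n$ semicircles contains at most one left candidate of $P$, which is found by binary search. Taking the highest gives $L(P)$ in $O(n\log n)$ time, or $O(n^2\log n)$ for all such vertices.

The nodes $R(P)$ are computed symmetrically. Since $G$ has $O(n^2)$ nodes and edges, its components are found and the arcs are marked in $O(n^2)$ time.

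**Step 3.** Each semicircle has $O(n)$ arcs, and its sets $J(a)$ have total size $O(n)$. Hence Algorithm 1 takes $O(n^2)$ time apart from the calls.

The total is $O(n^2\log n)$. By Corollary 1 and Lemma 1 there is exactly one call for each bounded region, with the correct covering set. This completes the proof of Theorem 1. $\square$

## 3 An improvement: distinct covering sets

Two regions can have the same covering set, as in Appendix A. One call per region then solves the same Weber problem twice. This can be avoided by changing the marks. The tool is the naming technique of Karp, Miller and Rosenberg [7], which has been applied to sets changing one element at a time in work on string fingerprints, for instance by Didier et al. [4].

**Theorem 3** *Under the assumptions of Theorem 1, a deterministic algorithm calls $\mathsf{Evaluate}$ exactly once for each distinct non-empty covering set. Apart from these calls it takes $O(n^2\log n)$ time.*

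*Proof.* Run Algorithm 1 with no arc marked, starting from $Q=\emptyset$, and record its $m=O(n^2)$ assignments to entries of $Q$. For $I\subseteq\mathcal N$, let $m_I$ be the number of assignments to entries in $I$. The set $Q\cap I$ has $m_I+1$ successive states: the initial one, and one after each of these assignments. We give the states *names* in $\{0,\dots,m_I\}$, so that two states have equal names exactly when they are equal as sets.

If $|I|=1$, the name is the value of the single entry. Otherwise split $I$ into two halves and name their states recursively. One pass through the $m_I$ assignments describes each state of $I$ by the pair of current names of its halves. Radix sort these pairs and name each by its rank among the distinct pairs, counting from $0$.

Excluding recursion, this costs $O(m_I+1)$. Starting from $I=\mathcal N$, there are $O(\log n)$ levels. The sets $I$ on one level are disjoint, so the total time is $O((m+n)\log n)$.

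Give each arc the name that $Q$ has when line 7 is reached for it. For each name so obtained, except that of the initial empty state, mark one arc bearing it. Then run Algorithm 1 again. By Corollary 1 and Lemma 1, the non-empty sets occurring at line 7 are exactly the non-empty covering sets, and each is now evaluated once. $\square$

## 4 Conclusions

The regions induced by $n$ circles correspond to the components of a graph with one edge per vertex. This single fact shows both that no region is missed and that none is repeated. Its proof does not distinguish crossings from tangencies or multiple intersections, and it does not require $\Gamma$ to be connected. The resulting algorithm uses only sorting, binary search and the computation of connected components.

**Finite precision.** No angles or tangent lines are computed. As in [11], however, coincident points must be recognized exactly, and nothing is claimed here about floating-point implementations.

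## Appendix A An example

Let $C_1$ have center $(0,0)$ and radius $2$. Let $C_2$ and $C_3$ have centers $(-1,0)$ and $(1,0)$ and radius $1$. Let $C_4$ have center $(0,3/2)$ and radius $1/4$. The first three circles are pairwise tangent, while $C_4$ lies inside $C_1$ and meets no other circle.

Each semicircle is a single arc. Write $i^+$ and $i^-$ for the upper and lower arcs of $C_i$. The five vertices give the edges in Table 1.

| $P$ | $L(P)$ | $R(P)$ |
|---|---|---|
| $(-2,0)$ | $g$ | $1^+$ |
| $(-1/4,3/2)$ | $2^+$ | $4^+$ |
| $(0,0)$ | $2^+$ | $3^+$ |
| $(1/4,3/2)$ | $4^+$ | $3^+$ |
| $(2,0)$ | $1^+$ | $g$ |

Table 1: The edges of $G$.

The component $\{g,1^+\}$ corresponds to the unbounded region. The other components are $\{2^+,3^+,4^+\}$, $\{1^-\}$, $\{2^-\}$, $\{3^-\}$ and $\{4^-\}$. Their covering sets are $\{1\}$, $\{1\}$, $\{1,2\}$, $\{1,3\}$ and $\{1,4\}$, respectively. The algorithm of Section 2 makes five calls, one per bounded region, and the variant of Section 3 makes four.
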